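# Restricted Empirical Likelihood for Semiparametric Functional Generalized Linear Models in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Semiparametric functional generalized linear models leave the baseline response distributions unspecified and may link them across populations by a density ratio model. We study them without a roughness penalty, when the coefficient function lies in a basis whose dimension is a fixed fraction $\kappa\in(0,1)$ of the sample size. Empirical likelihood is then inconsistent even for normal responses. We introduce a restricted empirical likelihood, a convex criterion with one data-driven correction parameter per population. It consistently estimates the baselines, the density ratio parameters and standardized linear functionals of the coefficients. Its squared prediction error converges to the root of an explicit scalar equation. No conditionally unbiased estimator has smaller limiting risk, even if it knows every baseline.

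We assume that the predictors are Gaussian with unknown covariance, apart from finitely many unknown directions that carry the signal and may have any law with finite variance. The density ratio basis must be continuous with at most quadratic growth. The results hold for every $\kappa<1$ if the baselines are strongly log-concave, or log-concave with bounded support. For arbitrary bounded responses, including binary ones, they hold below an explicit threshold on $\kappa$.

## 1 Introduction

Regression on a curve often uses many coefficients relative to the number of curves. In the Kansas soybean data of Hu, Hu and Cao (2026), a typical year supplies 20 to 40 counties, and each year has its own spline expansion for the effect of temperature. Such data call for a theory in which the number of coefficients is comparable to the sample size.

Those authors combine the proportional likelihood ratio model (Rathouz and Gao, 2009; Luo and Tsai, 2012) with the density ratio model (DRM) of Anderson (1979). Suppose that the coefficient function lies in the span of the chosen basis. Let $x\in\mathbb R^{d_k}$ stack the scalar predictors and the basis scores of the curve in population $k$, and let $b_k$ stack their coefficients. With $\eta=x^\top b_k$, the model is

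$$
P(Y\in dy\mid x)=e^{\eta y-\psi(\eta;G_k)}G_k(dy),\qquad
\frac{dG_k}{dG_0}(y)=e^{\alpha_k+\theta_k^\top q(y)},\qquad k=0,\dots,m. \tag{1}
$$

Here $\psi(\eta;G)=\log\int e^{\eta y}G(dy)$, $\alpha_0=0$, $\theta_0=0$, and $G_0$ is unknown. They prove consistency of penalized empirical likelihood (EL) under a bound on the roughness of the coefficient functions. Their simulations address two further questions: what is lost by leaving the baselines unspecified, and what is gained by linking them. We study both when $d_k/n_k\to\kappa_k\in(0,1)$, where $n_k$ is the sample size.

Existing theory treats other regimes. Zhang and Chen (2023) quantify the gain from the DRM without covariates, and Ning, Zhao and Liu (2017) assume sparse coefficients. The bias correction of Zhang et al. (2026) for semiparametric regression requires $d^2\log n/n\to0$.

In proportional dimension, maximum likelihood is biased even when the baseline is known (Sur and Candès, 2019; Zhao, Sur and Candès, 2022). The closest work corrects this bias by rescaling or by moment equations, sometimes with an unknown link (Bellec, 2025; Sawaya, Uematsu and Imaizumi, 2024; Chen, Liu and Mukherjee, 2024). Those corrections use normality or approximate normality of the linear predictor. Our correction changes the likelihood itself and does not need that property.

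### 1.1 Interpretation of the correction

Heuristically, an overfitted linear predictor contains the true predictor, Gaussian estimation noise, and a multiple of the observation's own response. Consider therefore

$$
T=\eta+\tau Y+\sqrt\tau\,Z,\qquad Z\sim N(0,1)\text{ independent of }(x,Y).
$$

Bayes' formula gives the exact identity

$$
P(Y\in dy\mid x,T)\ \propto\ e^{Ty}\,e^{-\tau y^2/2}\,G(dy). \tag{2}
$$

The right side does not involve $\eta$. Thus $Y$ given $T$ follows the original model, with a new baseline that is linked to $G$ by a DRM with basis $y^2$. Our criterion is designed so that the fit has precisely this form and the extra factor is removed.

Identity (2) is the sufficiency property behind the conditional score for measurement error (Stefanski and Carroll, 1987). The variance term in our criterion is a reaction term of the kind introduced by Thouless, Anderson and Palmer (1977); see Celentano et al. (2023) for linear models. Losses tailored to proportional dimension go back to Bean et al. (2013) and Advani and Ganguli (2016). The name refers to restricted maximum likelihood (Patterson and Thompson, 1971).

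We make three contributions, under the conditions stated in Section 3.

1. We construct a convex criterion that consistently estimates the baselines and DRM parameters, and we find the exact limiting error of its coefficient estimates.
2. We prove that this error is a lower bound for all conditionally unbiased estimators, including those that know the baselines.
3. For normal baselines we find the limit of unpenalized EL. It is inconsistent, and a quadratic DRM does not change its limit.

## 2 Estimation

### 2.1 Restricted empirical likelihood

For a finite measure $G$ and $\tau\ge0$, define

$$
\psi_\tau(\eta;G)=\sup_{\mu\in\mathbb R}\ \log\int\exp\Big\{\eta y-\frac\tau2(y-\mu)^2\Big\}G(dy). \tag{3}
$$

Index the $N=\sum_kn_k$ pooled observations by $i$, and write $k=k(i)$ for the population of observation $i$. Given masses $p_j>0$, put $H_k=\sum_{j=1}^Np_je^{\theta_k^\top q(y_j)}\delta_{y_j}$. For $\boldsymbol\tau=(\tau_0,\dots,\tau_m)$, we minimize

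$$
\mathcal Q_{\boldsymbol\tau}(b,\theta,p)=\sum_{i=1}^N\Big\{\psi_{\tau_k}(x_i^\top b_k;H_k)-y_ix_i^\top b_k-\theta_k^\top q(y_i)-\log p_i\Big\}, \tag{4}
$$

and set $\hat G_k=\hat H_k/\hat H_k(\mathbb R)$. No parameter is confined to a compact set.

At $\boldsymbol\tau=0$, criterion (4) is the negative log EL of Hu, Hu and Cao, without their penalty. For every $\boldsymbol\tau$ it is nonnegative, as one sees by taking $\mu=y_i$ in (3). It is convex in $(b,\theta,\log p)$, because (3) is a supremum of log-sum-exp functions.

### 2.2 Parameter tuning strategy for $\tau_k$

Each $\tau_k$ is chosen from its own population, so we omit $k$. Let $X$ be the $n\times d$ design matrix, and for $\eta\in\mathbb R^n$ define

$$
\ell_\tau(\eta)=\inf_p\sum_{i=1}^n\Big\{\psi_\tau\Big(\eta_i;\sum_jp_j\delta_{y_j}\Big)-y_i\eta_i-\log p_i\Big\},\qquad L(\tau)=\inf_b\ell_\tau(Xb).
$$

The finite convex function $\eta\mapsto\inf_b\ell_\tau(\eta+Xb)$ has a subgradient $-R(\tau)$ at zero, and

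$$
X^\top R(\tau)=0,\qquad L(\tau)\le\ell_\tau(\eta)+R(\tau)^\top\eta\quad\text{for all }\eta\in\mathbb R^n. \tag{5}
$$

At a smooth minimum, $R(\tau)$ is the vector of responses minus fitted means. Given an interval $\mathcal T=[\tau_-,\tau_+]\subset(0,\infty)$, let $\hat\tau$ maximize, to within $o_p(n)$,

$$
L(\tau)+\frac d2\log\tau-\frac12\Big(\sqrt\tau\,|R(\tau)|-\sqrt d\Big)^2,\qquad\tau\in\mathcal T. \tag{6}
$$

This is a one-dimensional search over convex programs. It requires no estimate of the signal strength or of the covariance of the predictors.

## 3 Theoretical Results

For each population define

$$
K_\tau(t)=\log\int e^{ty-\tau y^2/2}G_k(dy),\qquad \bar V_k(\tau)=E K_\tau''(T).
$$

By (2), $\bar V_k(\tau)=E\operatorname{Var}(Y\mid x,T)$. We use the following conditions.

**(C1)** The samples are independent, each is i.i.d. from (1), and $m$ is fixed. Moreover, $n_k/N\to\rho_k>0$ and $d_k/n_k\to\kappa_k\in(0,1)$. The baselines are fixed and nondegenerate. The basis $q$ is continuous on their support, $|q(y)|\le C(1+y^2)$, and $1$ and the components of $q$ are linearly independent in $L^1(G_0)$.

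**(C2)** In population $k$, $x=A_k(u^\top,w^\top)^\top$ for an unknown invertible matrix $A_k$, and $\eta=u^\top a_k^0$. The vector $u$ has fixed dimension and a fixed law with finite nonsingular covariance, and $a_k^0$ is fixed. The vector $w$ is standard normal and independent of $u$.

**(C3)** Each $\psi''(\cdot\,;G_k)$ is bounded, and $\sup_{\tau\in\mathcal T_k,\,t\in\mathbb R}\tau K_\tau''(t)<1$. The interval $\mathcal T_k$ contains a root $\tau_k^*$ of

$$
\tau\,\bar V_k(\tau)=\kappa_k. \tag{7}
$$

Condition (C2) covers every centered nonsingular Gaussian design with fixed signal variance. It also allows the scalar predictors and finitely many scores to be non-Gaussian, so $\eta$ can have any law with finite variance.

The root of (7) is unique in $\mathcal T_k$ (Section S1). The same equation arises in recovering a signal from noiseless random linear measurements (Guo and Verdú, 2005). Here the response vector plays the part of the signal.

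**Proposition 1.**

(a) Suppose $G_k$ has a density $g$ such that $g(y)e^{cy^2}$ is log-concave for some $c>0$, or such that $g$ is log-concave with bounded support. Then (C3) holds for every $\kappa_k\in(0,1)$ and every sufficiently wide $\mathcal T_k$.

(b) Suppose $G_k$ is supported in $[0,1]$ and $\kappa_k<4\bar V_k(4)$. Then (C3) holds for every sufficiently wide $\mathcal T_k\subset(0,4)$.

For a balanced binary response without signal, the threshold in (b) is about $0.45$.

Let $\Sigma_k=E xx^\top$, and let $\|b\|_k^2=b^\top\Sigma_kb$ be the squared prediction norm. Define the oracle estimator, which knows $G_k$ and $\tau_k^*$, by

$$
b_k^o=\arg\min_b\sum_{i:k(i)=k}\big\{\psi_{\tau_k^*}(x_i^\top b;G_k)-y_ix_i^\top b\big\}.
$$

**Theorem 1 (Consistency and exact error).** Suppose (C1)–(C3) hold. Let $\hat\tau_k$ be given by (6), and let $(\hat b,\hat\theta,\hat p)$ minimize $\mathcal Q_{\hat{\boldsymbol\tau}}$ to within $o_p(N)$. The following hold for every $k$, with the limits in (a)–(c) taken in probability.

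(a) $\hat\tau_k\to\tau_k^*$, $\hat\theta_k\to\theta_k$ and $\hat G_k\Rightarrow G_k$.

(b) $\|\hat b_k-b_k^o\|_k\to0$ and $\|\hat b_k-b_k\|_k^2\to\tau_k^*$.

(c) For every deterministic sequence of nonzero vectors $l$,
$$
l^\top(\hat b_k-b_k)\big/(l^\top\Sigma_k^{-1}l)^{1/2}\to0 .
$$

(d) Write $A_k^{-1}l=(l_u,l_w)$, and suppose that $|l_u|=O(d_k^{-1/2}|l_w|)$. Suppose also that the fitted linear predictors depend on the design matrices only through their column spaces. Then
$$
\frac{l^\top(\hat b_k-b_k)}{\{\hat\tau_k(n_k/d_k-1)\,l^\top(X_k^\top X_k)^{-1}l\}^{1/2}}\ \xrightarrow{d}\ N(0,1).
$$

The case $m=0$ covers separate fitting. By (b), the separate fit, the joint DRM fit and the oracle are asymptotically equivalent. To first order, therefore, the unknown baseline does not increase the error of $\hat b_k$, and the DRM does not reduce it.

**Theorem 2 (Efficiency bound).** Suppose (C1)–(C3) hold. Let $\tilde b_k$ be any estimator, which may use all the samples and all the true baselines. If $E(\tilde b_k\mid X_k)=b_k$ for every value of $b_k\in\mathbb R^{d_k}$, then

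$$
\liminf_{N\to\infty}E\|\tilde b_k-b_k\|_k^2\ \ge\ \tau_k^* .
$$

Unbiased competitors exist when $g>0$ is smooth and $(\log g)''$ is bounded. One is the least squares regression of $-(\log g)'(y_i)$ on $x_i$. For discrete responses there may be none, in which case Theorem 2 is vacuous.

The proofs are in the Supplementary Material.

## 4 The Simulation Designs Revisited

The simulations of Hu, Hu and Cao use Wiener curves and quadratic coefficient functions, with uniform scalar predictors in two of the three scenarios. These designs satisfy (C2) for a cubic spline basis. Their normal and truncated normal baselines satisfy Proposition 1(a). For the normal baselines we can also analyze the uncorrected estimator.

**Theorem 3 (Uncorrected empirical likelihood).** Suppose (C1) and (C2) hold, $G_k=N(\xi_k,\sigma_k^2)$ and $q(y)=(y,y^2)^\top$. Then $\tau_k^*=\kappa_k/\{(1-\kappa_k)\sigma_k^2\}$. Let $(\check b_k,\check G_k)$ minimize $\mathcal Q_0$ to within $o_p(N)$, either jointly or separately in each population. Then, in probability,

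$$
\big\|\check b_k-b_k^o/(1-\kappa_k)\big\|_k\to0,\qquad
\check G_k\Rightarrow N\big(\xi_k,(1-\kappa_k)\sigma_k^2\big).
$$

Thus unpenalized EL inflates the coefficients and shrinks the baseline variance, and the quadratic DRM corrects neither error. This does not contradict the consistency theorem of Hu, Hu and Cao, which bounds the roughness of the fitted coefficient functions.

## 5 Conclusion and Discussion

Under (C1)–(C3), replacing the cumulant function by (3) restores consistency of the baseline and DRM estimates in proportional dimension. The resulting coefficient error matches a lower bound for unbiased estimators that know the baselines.

The results have several limits.

- They concern prediction error for unpenalized fits, and do not control the $L^2$ error of the coefficient function.
- Biased estimators, such as those that exploit smoothness, can have risk below $\tau_k^*$. We do not show that an exactly unbiased estimator attains the bound.
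- We give no rates for $\hat G_k$ or $\hat\theta_k$, whose precision may benefit from the DRM.
- Condition (C3) excludes Poisson baselines, and the proof needs the Gaussian component in (C2).

We report no numerical experiments. A natural next step is to let $\tau$ vary with the leverage of each observation, which may accommodate more general designs and substantial penalties.

## Supplementary Material

Write $P(\phi)=\int\phi\,dP$, $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. Let $\mathcal W_r$ denote Wasserstein distance. Let $\nu_k$ be the marginal law of $Y$ in population $k$.

We work in the coordinates of (C2). Then $X=[U,W]$, the true coefficient is $(a^0,0)$, and $W$ is a standard Gaussian matrix independent of $(U,y)$. In these coordinates $\|\cdot\|_k$ is equivalent to the Euclidean norm. The index $k$ is omitted when only one population is involved.

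### S1 Preliminaries

**The corrected cumulant function.** The Gibbs variational principle gives

$$
\psi_\tau(\eta;G)=\sup_P\Big\{\eta P(y)-\frac\tau2\operatorname{Var}_P(y)-\mathrm{KL}(P\|G)\Big\}. \tag{S1}
$$

For a true baseline $G$, taking $P$ to be the tilt of $G$ by $\eta$ shows that $\psi-C\tau\le\psi_\tau\le\psi$. Since $\psi_\tau$ is convex and nonincreasing in $\tau$, it is Lipschitz in $\tau$, uniformly in $\eta$.

Fix $\tau\in\mathcal T$, write $K=K_\tau$, and let $P_t(dy)=e^{ty-\tau y^2/2-K(t)}G(dy)$. The function maximized in (3) is $K(\eta+\tau\mu)-\tau\mu^2/2$, which is strongly concave in $\mu$ by (C3). The map $t\mapsto t-\tau K'(t)$ is an increasing bi-Lipschitz bijection. Let $t=t(\eta)$ be its inverse. Then the maximizer is $\mu=K'(t)$, the law $P_t$ attains (S1), and

$$
\psi_\tau(\eta)=K(t)-\frac\tau2K'(t)^2,\qquad\psi_\tau'(\eta)=K'(t),\qquad0<\psi_\tau''(\eta)=\frac{K''(t)}{1-\tau K''(t)}\le C. \tag{S2}
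$$

**The scalar problem.** Put

$$
R^*=Y-K'(T),\qquad\eta^*=T-\tau K'(T)=\eta+\sqrt\tau Z+\tau R^*.
$$

By (2), (S2) and Gaussian integration by parts,

$$
E(uR^*)=0,\quad E(R^{*2})=\bar V,\quad E(ZR^*)=-\sqrt\tau\,\bar V,\quad\psi_\tau'(\eta^*)=Y-R^*,\quad EP_T=\nu. \tag{S3}
$$

Define $M(\tau)=E\{\psi_\tau(\eta^*)-\eta^*Y+\tau R^{*2}/2\}$. By (S2) and (2),

$$
M(\tau)=E\{K(T)-TY+\tau Y^2/2\}=E\{\psi(\eta)-\eta Y\}-I(Y;T\mid u),
$$

where $I$ is mutual information. For a Gaussian channel with signal-to-noise ratio $\tau$, the derivative of $I$ is half the expected posterior variance (Guo, Shamai and Verdú, 2005). The derivative of that expected variance is minus the expected squared posterior variance (Guo et al., 2011). Hence, on $\mathcal T$,

$$
M'=-\bar V/2,\qquad(\tau\bar V)'=E\big[K''(T)\{1-\tau K''(T)\}\big]>0. \tag{S4}
$$

So $\tau^*$ is the unique root of (7) in $\mathcal T$, and the unique maximizer there of $M(\tau)+(\kappa/2)\log\tau$.

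**Gaussian comparison.** Let $W$ be an $n\times d'$ standard Gaussian matrix, and let $Z\in\mathbb R^n$ and $h\in\mathbb R^{d'}$ be independent standard Gaussian vectors. For compact $\mathcal S\subset\mathbb R^{d'}\times\mathbb R^n$, put

$$
D=\min_{(v,e)\in\mathcal S}|e-Wv|,\qquad D^a=\min_{(v,e)\in\mathcal S}\big(\big|e-|v|Z\big|-h^\top v\big)_+,
$$

with $\min\emptyset=\infty$. We use the convex Gaussian min–max theorem (Thrampoulidis, Oymak and Hassibi, 2015; Miolane and Montanari, 2021) in the following form. For every $c$,

$$
P(D\le c)\le2P(D^a\le c),\qquad\text{and, if }\mathcal S\text{ is convex,}\quad P(D\ge c)\le2P(D^a\ge c). \tag{S5}
$$

It is always applied conditionally on $(U,y)$.

**Lemma 1.** There is $c_1>0$ such that, with probability tending to one, every submatrix of $[\mathbf 1,U,W]$ with at least $(1-c_1)n$ rows has all its singular values in $[c_1\sqrt n,\sqrt n/c_1]$.

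*Proof.* An $n'\times d'$ standard Gaussian matrix has singular values in $\sqrt{n'}\pm(\sqrt{d'}+s)$, except with probability $2e^{-s^2/2}$ (Davidson and Szarek, 2001). With the law of large numbers, this gives the upper bound.

Let $\tilde U=[\mathbf 1,U]$. For small $c_1$, the largest $c_1n$ squared row norms of $\tilde U$ sum to a small multiple of $n$. Hence $|\tilde U_Sa|\ge c\sqrt n|a|$ for all admissible row sets $S$.

Project $W_S$ off the columns of $\tilde U_S$, and apply the Gaussian bound with $s=(1-\sqrt\kappa)\sqrt n/3$. For small $c_1$, a union bound over $S$ gives $|\tilde U_Sa+W_Sv|\ge c\sqrt n|v|$. We also have $|\tilde U_Sa+W_Sv|\ge c\sqrt n|a|-C\sqrt n|v|$. Together these give the lower bound. ∎

### S2 The oracle estimator

Take $\tau=\tau^*$, and put $F^*=E\{\psi_\tau(\eta^*)-\eta^*Y\}=M(\tau^*)-\kappa/2$.

**Lemma 2.** With probability tending to one, $b^o=(a^0+a^o,v^o)$ exists and is unique. Let $\eta^o=Xb^o$. In probability, $a^o\to0$, $|v^o|^2\to\tau^*$, and the empirical law of $(y_i,\eta_i^o)$ converges in $\mathcal W_2$ to the law of $(Y,\eta^*)$.

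*Proof.* Let $\eta_i$ be the true predictors, and define

$$
F(e)=n^{-1}\sum_i\{\psi_\tau(\eta_i+e_i)-y_i(\eta_i+e_i)\}.
$$

This function is convex, and it is Lipschitz on $\|\cdot\|_n$-bounded sets with an $O_p(1)$ constant. Form the vectors $R^*$ and $e^*=\sqrt\tau Z+\tau R^*$ using the auxiliary vector $Z$ of (S5). Then $F(e^*)\to F^*$.

*The value $F^*$ is reached.* For $\varepsilon>0$ and a large constant $C$, take the convex set

$$
\mathcal S=\{(v,e):|v|\le\sqrt\tau,\ \|e\|_n\le C,\ F(e)\le F^*+\varepsilon\}.
$$

Evaluating at $(\sqrt\tau h/|h|,e^*)$ and using (7) gives $D^a\le(\tau|R^*|-\sqrt\tau|h|)_+=o_p(\sqrt n)$. By (S5), $D=o_p(\sqrt n)$. Hence there is a sequence $\varepsilon_n\to0$ such that, with probability tending to one, some $v$ with $|v|\le\sqrt\tau$ satisfies $F(Wv)\le F^*+\varepsilon_n$.

*All bounded points reaching it have the stated limits.* Fix $\delta\in(0,1)$, and let $B=\{(a,v):|a|+|v|\le\sqrt\tau+2\}$. Consider the compact set of triples $(a,v,e)$ such that $(a,v)\in B$, $\|e\|_n\le C$, $F(e)\le F^*+\varepsilon_n$, and

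$$
|a|+\big||v|-\sqrt\tau\big|+\mathcal W_2\Big(n^{-1}\sum_i\delta_{(y_i,\eta_i+e_i)},\ \mathrm{Law}(Y,\eta^*)\Big)\ge\delta. \tag{S6}
$$

Let $\mathcal S$ be its image under $(a,v,e)\mapsto(v,e-Ua)$. We show that $P(D^a=0)\to0$.

If $D^a=0$, some such triple has $e=Ua+\sigma Z+r$, with $\sigma=|v|$ and $|r|\le\sigma|h|$. Let

$$
\mathcal B(e)=F(e)-F(e^*)+\langle R^*,e-e^*\rangle_n\ge0
$$

be the Bregman divergence of $F$ at $e^*$. By (S3), $\langle R^*,e^*\rangle_n\to0$, and uniformly over these triples

$$
o_p(1)\ \ge\ F(e)-F(e^*)=\mathcal B(e)+\{\sigma\sqrt\tau\,\bar V-\langle R^*,r\rangle_n\}+o_p(1).
$$

By Cauchy–Schwarz and (7), the term in braces is at least $-o_p(1)$. So both it and $\mathcal B(e)$ tend to zero. Expanding the square then gives $\|r-\sigma\sqrt\tau R^*\|_n\to0$, that is,

$$
\|e-Ua-(\sigma/\sqrt\tau)e^*\|_n\to0.
$$

The function $\mathcal B(Ua+(\sigma/\sqrt\tau)e^*)$ converges to its expectation uniformly on compact sets of $(a,\sigma)$. By strict convexity, this expectation vanishes only if $u^\top a+(\sigma/\sqrt\tau-1)(\eta^*-\eta)=0$ almost surely. Given $u$, the variable $\eta^*$ is nondegenerate, so this forces $\sigma=\sqrt\tau$ and $a=0$.

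Therefore $a\to0$, $\sigma\to\sqrt\tau$ and $\|e-e^*\|_n\to0$, contrary to (S6). Thus $P(D^a=0)\to0$, and (S5) gives $P(D=0)\to0$.

By Lemma 1, we may choose $C$ so that $\|Ua+Wv\|_n\le C$ on $B$. The minimizer of $F(Ua+Wv)$ over $B$ then violates (S6) with probability tending to one. It is interior to $B$, and hence global. Strict convexity gives uniqueness. ∎

### S3 An upper bound for the criterion

From here until the end of S4, let $\nu=\sum_k\rho_k\nu_k$, $f_k=d\nu/dG_k$ and $c_0=\sum_k\rho_k\nu_k(\log f_k)$. Jensen's inequality gives

$$
\log f_k(y)\ge\log\rho_k+yE\eta-E\psi(\eta;G_k)\ge-C(1+y^2). \tag{S7}
$$

Also $\nu_k(\log f_k)\le\mathrm{KL}(\nu_k\|G_k)\le CE\eta^2$, so $\log f_k$ is $\nu_k$-integrable. Let $\theta^0$ be the true DRM parameter, and put $p_j^0=1/\{Nf_0(y_j)\}$.

**Lemma 3.** Replace the values $x_i^\top b_k$ in (4) by arbitrary numbers $\eta_i$. Uniformly over $\sum_i\eta_i^2\le CN$ and $\tau_k\in\mathcal T_k$, the criterion at $(\theta^0,p^0)$ is at most

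$$
\sum_i\{\psi_{\tau_k}(\eta_i;G_k)-y_i\eta_i\}+N\log N+Nc_0+o_p(N).
$$

*Proof.* At $(\theta^0,p^0)$, the measure $H_k$ is a multiple of $G_k'=N^{-1}\sum_j\delta_{y_j}/f_k(y_j)$. The multiple cancels from the criterion, which equals

$$
\sum_i\{\psi_{\tau_k}(\eta_i;G_k')-y_i\eta_i+\log f_k(y_i)\}+N\log N.
$$

It therefore suffices to prove that

$$
\sup_{\eta,\tau}\frac{\{\psi_\tau(\eta;G_k')-\psi_\tau(\eta;G_k)\}_+}{1+\eta^2}\to0\quad\text{in probability.}
$$

For $|\eta|\le A$, the integrand in (3) is continuous in $(\eta,\tau,\mu)\in[-A,A]\times\mathcal T_k\times[-\infty,\infty]$ and is bounded by $e^{A|y|}$. The uniform law of large numbers gives uniform convergence on this range.

For large $N$ we have $EG_k'\le2G_k$. Hence

$$
\sum_{j\in\mathbb Z}(1+j^2)^{-1}e^{\psi(j;G_k')-\psi(j;G_k)}=O_p(1).
$$

Convexity between consecutive integers and boundedness of $\psi''(\cdot\,;G_k)$ now give, uniformly in $\eta$,

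$$
\psi_\tau(\eta;G_k')\le\psi(\eta;G_k')\le\psi_\tau(\eta;G_k)+2\log(2+|\eta|)+O_p(1).
$$

Let $A\to\infty$ to finish the proof. ∎

### S4 Convergence for consistent tuning parameters

Put

$$
\mathcal Q^*=\sum_i\{\psi_{\tau_k^*}(\eta_i^o;G_k)-y_i\eta_i^o\}+N\log N+Nc_0.
$$

**Lemma 4.** Suppose $\hat\tau_k\in\mathcal T_k$ and $\hat\tau_k\to\tau_k^*$ in probability. Then $\inf\mathcal Q_{\hat{\boldsymbol\tau}}=\mathcal Q^*+o_p(N)$. Every sequence $(b,\theta,p)$ with $\mathcal Q_{\hat{\boldsymbol\tau}}(b,\theta,p)\le\mathcal Q^*+o_p(N)$ satisfies, in probability,

$$
\|b_k-b_k^o\|_k\to0,\qquad\theta\to\theta^0,\qquad H_k/H_k(\mathbb R)\Rightarrow G_k.
$$

*Proof.* By passing to subsequences, we may assume that all the preceding limits hold almost surely, and argue deterministically. Until Step 5, assume also that

$$
\sum_k\|b_k-b_k^o\|_k+|\theta-\theta^0|\le1. \tag{S8}
$$

Write $\eta_i=x_i^\top b_k$. Let $t_i=t(\eta_i^o)$, let $P_i=P_{t_i}$ be the oracle's fitted law, and let $\mu_i$ be its mean. The oracle's score equation is $X_k^\top(y-\mu)=0$ in each population.

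Let $\nu_k^o$ be the average of the $P_i$ in population $k$, and let $\nu^o$ be their pooled average. The map $t\mapsto P_t$ is continuous in total variation, and $P_t(y^2)$ is continuous and at most $C(1+t^2)$. By Lemma 2 and (S3), $\nu_k^o\to\nu_k$ in total variation and in $\mathcal W_2$.

*Step 1: a lower bound.* Define

$$
s_i(y)=\eta_iy+\theta_k^\top q(y)-\frac{\hat\tau_k}2(y-\mu_i)^2,\qquad
\Lambda_i=\log\sum_jp_je^{s_i(y_j)},\qquad
\hat\Pi_{ij}=p_je^{s_i(y_j)-\Lambda_i}.
$$

By (3), $\Lambda_i\le\psi_{\hat\tau_k}(\eta_i;H_k)$.

An optimal coupling of $\nu^o$ with the pooled empirical law gives a Markov kernel from $Y\sim\nu^o$ to a uniform index $J$, with $E(Y-y_J)^2\to0$. By (C1) and uniform integrability, $E|q(Y)-q(y_J)|$ and $E|Y^2-y_J^2|$ also tend to zero.

Let $P_i'$ be any laws whose average is $\nu^o$, and let $\Pi_i$ be their images under this kernel. This is the shadow construction of Eckstein and Nutz (2022). Then $\sum_i\Pi_{ij}=1$. Data processing and Cauchy–Schwarz give

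$$
\mathrm{KL}(\Pi_i\|\mathrm{uniform})\le\mathrm{KL}(P_i'\|\nu^o),\qquad
\sum_{i,j}\Pi_{ij}s_i(y_j)=\sum_iP_i'(s_i)+o(N).
$$

Now sum the identity

$$
\Lambda_i=\sum_j\Pi_{ij}\{s_i(y_j)+\log p_j-\log\Pi_{ij}\}+\mathrm{KL}(\Pi_i\|\hat\Pi_i)
$$

over $i$. The terms $\log p_j$ cancel those in (4), and we obtain

$$
\mathcal Q_{\hat{\boldsymbol\tau}}(b,\theta,p)\ge N\log N+\Phi(P')+\sum_i\Gamma_i-o(N), \tag{S9}
$$

where

$$
\begin{aligned}
\Phi(P')&=\sum_i\{P_i'(s_i)-\eta_iy_i-\theta_k^\top q(y_i)-\mathrm{KL}(P_i'\|\nu^o)\},\\
\Gamma_i&=\psi_{\hat\tau_k}(\eta_i;H_k)-\Lambda_i+\mathrm{KL}(\Pi_i\|\hat\Pi_i)\ge0.
\end{aligned}
$$

*Step 2: the choice $P_i'=P_i$.* The score equation gives

$$
\sum_i\eta_i(\mu_i-y_i)=0=\sum_i\eta_i^o(\mu_i-y_i).
$$

Also $\sum_i\theta_k^\top\{P_i(q)-q(y_i)\}=o(N)$, and the variances of the $P_i$ are bounded. Since $\nu^o$ is the average of the $P_i$,

$$
\sum_i\mathrm{KL}(P_i\|\nu^o)\le\sum_i\mathrm{KL}(P_i\|\nu)=\sum_i\{\mathrm{KL}(P_i\|G_k)-P_i(\log f_k)\}.
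$$

By (S7) and Fatou's lemma, $\liminf\nu_k^o(\log f_k)\ge\nu_k(\log f_k)$. Because $P_i$ attains (S1), these facts give

$$
N\log N+\Phi(P)\ge\mathcal Q^*-o(N). \tag{S10}
$$

Together with (S9) and the hypothesis on $(b,\theta,p)$, this has two consequences. First, $\sum_i\Gamma_i=o(N)$ when $P'=P$. Second, $\Phi(P')\le\Phi(P)+o(N)$ for every admissible $P'$.

*Step 3: coefficients and DRM parameters.* Choose $A$ so that $\mathcal I=\{i:|t_i|\le A\}$ eventually contains a fraction at least $1-c_1/2$ of every population. Let $\zeta$ be a signed measure of total mass zero, with a bounded and compactly supported density relative to $G_0$. Take numbers $z_i\in[-1,1]$ that vanish outside $\mathcal I$ and sum to zero.

For small $\varepsilon$, the measures $P_i'=P_i+\varepsilon z_i\zeta$ are probability laws with average $\nu^o$, and $\mathrm{KL}(P_i'\|P_i)\le C\varepsilon^2$. Moreover,

$$
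\log\frac{dP_i}{d\nu^o}=\eta_i^oy+\theta_k^{0\top}q(y)-\frac{\tau_k^*}2(y-\mu_i)^2-\log\frac{d\nu^o}{dG_0}+\text{const}_i.
$$

The last two terms contribute nothing to the perturbation, because $\sum_iz_i=0$ and $\zeta(1)=0$. Hence

$$
\Phi(P')-\Phi(P)\ge\varepsilon\sum_iz_iD_i-C\varepsilon^2N-o(N),\qquad
D_i=(\eta_i-\eta_i^o)\zeta(y)+(\theta_k-\theta_k^0)^\top\zeta(q).
$$

The maximum of $\sum_iz_iD_i$ over the allowed $z$ is $\min_c\sum_{i\in\mathcal I}|D_i-c|$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives

$$
\min_c\sum_{i\in\mathcal I}|D_i-c|=o(N). \tag{S11}
$$

First choose $\zeta$ with $\zeta(y)=1$. In population $k$, the values $x_i^\top(b_k-b_k^o)$ are then within $o(1)$ of a constant on at least $(1-c_1)n_k$ rows. Lemma 1 gives $\|b_k-b_k^o\|_k\to0$, and so $\sum_i(\eta_i-\eta_i^o)^2=o(N)$.

Since $\theta_0=\theta_0^0=0$, (S11) now gives $(\theta_k-\theta_k^0)^\top\zeta(q)\to0$ for every $\zeta$. By the linear independence in (C1), the vectors $\zeta(q)$ span the whole space. Hence $\theta\to\theta^0$.

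*Step 4: baselines.* Take $P'=P$, and regard $\Pi_i$ and $\hat\Pi_i$ as laws on $\mathbb R$. The averages of $\Gamma_i$, $|\eta_i-\eta_i^o|$ and $\mathcal W_1(\Pi_i,P_i)$ all tend to zero. The law of $\eta^*$ has full support. We can therefore choose indices $i_\pm$ in population $k$ along which these three quantities vanish and $\eta_{i_\pm}^o\to\pm1$.

By Pinsker's inequality, $\hat\Pi_{i_\pm}\Rightarrow P_{t(\pm1)}$. Since

$$
\hat\Pi_i(dy)=\exp\{\eta_iy-\hat\tau_k(y-\mu_i)^2/2-\Lambda_i\}H_k(dy),
$$

both measures $e^{-\Lambda_{i_\pm}}H_k$ converge vaguely to positive multiples of $G_k$. Rescale $H_k$ so that it converges vaguely to $G_k$. Then $\Lambda_{i_\pm}=O(1)$, and $\Gamma_{i_\pm}\to0$ gives $\psi_{\hat\tau_k}(\eta_{i_\pm};H_k)=O(1)$.

Taking $\mu=j$ in (3) now yields $H_k([j-1,j+1])\le Ce^{-|j|/2}$ for all integers $j$. The measures $H_k$ are thus tight, and $H_k\Rightarrow G_k$.

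*Step 5: removal of (S8).* By Lemma 3, the criterion at $(b^o,\theta^0,p^0)$ is at most $\mathcal Q^*+o(N)$. Suppose a sequence satisfying the hypothesis violated (S8) infinitely often. Join it to this point by a segment in $(b,\theta,\log p)$. By convexity, the point at which equality holds in (S8) also satisfies the hypothesis. This contradicts Step 3.

Finally, apply (S9) and (S10) to an approximate minimizer to get $\inf\mathcal Q_{\hat{\boldsymbol\tau}}\ge\mathcal Q^*-o(N)$. ∎

### S5 Proof of Theorem 1

*Consistency of $\hat\tau$.* Work with one population, and use Lemmas 3 and 4 with $m=0$. Put

$$
B_n(\tau)=n\{\log n+c_0+M(\tau)-\kappa/2\},
$$

$$
J(\tau,R)=\inf_\eta\{\ell_\tau(\eta)+R^\top\eta\}-\frac12(\sqrt\tau|R|-\sqrt d)^2.
$$

By (5), criterion (6) equals $J(\tau,R(\tau))+(d/2)\log\tau$.

We first evaluate it at $\tau^*$. Lemmas 2 and 4 give $L(\tau^*)=B_n(\tau^*)+o_p(n)$. Let $R^o=y-\mu$ be the oracle residuals, and let $\Delta=R^o-R(\tau^*)$. If $\Delta\ne0$, apply (5) at $\eta^o+\varepsilon\Delta/\|\Delta\|_n$. Lemma 3 and the bound on $\psi_\tau''$ in (S2) give

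$$
L(\tau^*)\le B_n(\tau^*)-n\varepsilon\|\Delta\|_n+Cn\varepsilon^2+o_p(n).
$$

Since $\varepsilon$ is arbitrary, $\|\Delta\|_n\to0$. Thus $\|R(\tau^*)\|_n^2\to\bar V(\tau^*)=\kappa/\tau^*$, and

$$
J(\tau^*,R(\tau^*))=B_n(\tau^*)+o_p(n). \tag{S12}
$$

Next fix $\varepsilon>0$. Let $\mathcal R$ be the set of $R$ such that $U^\top R=0$ and $J(\tau,R)\ge B_n(\tau)+\varepsilon n$ for some $\tau\in\mathcal T$. This set depends only on $(U,y)$. It is closed because $J$ is upper semicontinuous. Since $\ell_\tau(0)\le n\log n$, it is contained in a ball of radius $C\sqrt n$.

Apply (S5) to $W^\top$ with $\mathcal S=\mathcal R\times\{0\}$. After changing the sign of $Z$, we get

$$
P(\exists R\in\mathcal R:W^\top R=0)\le2P(\exists R\in\mathcal R:Z^\top R\le-|h||R|). \tag{S13}
$$

Consider an $R$ in the second event. For each $\tau$, evaluate the infimum in $J$ at the vector $\eta^*=Ua^0+\sqrt\tau Z+\tau R^*$. Since

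$$
R^\top\eta^*\le-\sqrt\tau|h||R|+\frac\tau2|R|^2+\frac\tau2|R^*|^2,
$$

we have

$$
J(\tau,R)\le\ell_\tau(\eta^*)+\frac\tau2|R^*|^2-\frac d2+\sqrt\tau|R|(\sqrt d-|h|)\le B_n(\tau)+o_p(n).
$$

The last inequality is uniform in $\tau$. It follows from Lemma 3 and the uniform law of large numbers, with envelope $C(1+\eta^2+Y^2+Z^2)$. The right side of (S13) therefore tends to zero. As $X^\top R(\tau)=0$, we conclude that

$$
\sup_{\tau\in\mathcal T}\{J(\tau,R(\tau))-B_n(\tau)\}\le o_p(n). \tag{S14}
$$

By (S12) and (S14), $\hat\tau$ maximizes $M(\tau)+(\kappa/2)\log\tau$ to within $o_p(1)$. By (S4), $\hat\tau\to\tau^*$.

*Parts (a)–(c).* Lemma 4 now gives (a), and Lemmas 2 and 4 give (b). The law of $v^o$ is rotation invariant, so $l_w^\top v^o=O_p(|l_w|/\sqrt d)$. With $a^o\to0$ and $\|\hat b-b^o\|_k\to0$, this proves (c).

*Part (d).* Write $\hat b-b=(\hat a,\hat v)$. Rotating the columns of $W$ preserves both the law of the data and the column space, so the law of $\hat v$ is rotation invariant. Also $|\hat v|^2\to\tau^*$. Hence

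$$
\sqrt d\;l_w^\top\hat v/|l_w|\xrightarrow{d}N(0,\tau^*),
$$

while $l_u^\top\hat a=o_p(|l_w|/\sqrt d)$.

The $(w,w)$ block of $(X^\top X)^{-1}$ is inverse Wishart, so its quadratic form at $l_w$ is distributed as $|l_w|^2/\chi^2_{n-d+1}$. By Lemma 1, the terms involving $l_u$ are negligible. Thus $(n-d)\,l^\top(X^\top X)^{-1}l/|l_w|^2\to1$, and (d) follows. ∎

### S6 Remaining proofs

*Proof of Theorem 2.* Averaging over the other samples preserves unbiasedness and cannot increase the risk. We may therefore assume that $\tilde b=(\tilde a,\tilde v)$ uses only population $k$.

Fix a column $W_j$, and condition on $X$. In the submodel $v_j=0$, the statistic $X_{-j}^\top y$ is complete and sufficient, and $\tilde v_j$ has mean zero. Hence

$$
E(\tilde v_j\mid X,\,X_{-j}^\top y)=0.
$$

Differentiating the unbiasedness identity in $v_j$ at the true parameter gives $E(\tilde v_jW_j^\top y\mid X)=1$.

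Let $\mu^{(j)}$ be the vector of oracle fitted means computed without column $j$. Replace it by zero if the fit does not exist uniquely, or if $\|\mu^{(j)}\|_n$ exceeds a large constant. The oracle criterion depends on $y$ only through $X_{-j}^\top y$, and therefore so does $\mu^{(j)}$. It follows that

$$
E\{\tilde v_jW_j^\top(y-\mu^{(j)})\}=1.
$$

Under the true parameter, $W_j$ is standard normal and independent of $(y,\mu^{(j)})$. Cauchy–Schwarz gives $E\tilde v_j^2\ge1/E|y-\mu^{(j)}|^2$.

The denominator does not depend on $j$. By Lemma 2 and uniform integrability of $\|y\|_n^2$, it equals $n\{\bar V(\tau^*)+o(1)\}$. Summing over the $d-O(1)$ columns of $W$ gives

$$
E\|\tilde b-b\|_k^2\ge E|\tilde v|^2\ge\kappa/\bar V(\tau^*)-o(1)=\tau^*-o(1).\qquad∎
$$

*Proof of Theorem 3.* For a normal baseline, $K_\tau''=\sigma^2/(1+\tau\sigma^2)$. This verifies (C3) and gives the stated $\tau^*$. The oracle fitted laws are

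$$
P_i=N\big(\xi_k+\sigma_k^2\eta_i^o,\ (1-\kappa_k)\sigma_k^2\big).
$$

These are also the tilts of $G_k^\dagger=N(\xi_k,(1-\kappa_k)\sigma_k^2)$ by $\eta_i^o/(1-\kappa_k)$. The laws $G_k^\dagger$ satisfy the DRM with basis $(y,y^2)$, for some parameter $\theta^\dagger$.

Repeat the proofs of Lemmas 3 and 4, replacing $(\hat\tau_k,\tau_k^*,G_k,\theta^0,b_k^o)$ by $(0,0,G_k^\dagger,\theta^\dagger,b_k^o/(1-\kappa_k))$. The laws $P_i$, their averages and the score equation are unchanged, and $P_i$ attains (S1) for the new parameters. Each $\log f_k$ changes by a quadratic polynomial, so it remains integrable and at least $-C(1+y^2)$. At $\tau=0$ the supremum over $\mu$ is vacuous. Every step therefore applies, for the joint fit and for $m=0$. ∎

*Proof of Proposition 1.* In all cases $\psi''$ is bounded, so $\tau\bar V(\tau)\to0$ as $\tau\to0$. In (b), $K_\tau''\le1/4$, and the claim follows from continuity of $\bar V$.

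For (a), recall that a law which is log-concave relative to $N(0,s^2)$ is the image of that normal law under a 1-Lipschitz map (Caffarelli, 2000). Its variance is therefore at most $s^2$, with strict inequality unless it is normal.

In the strongly log-concave case this gives $K_\tau''\le1/(\tau+2c)$. In the bounded case it gives $\tau K_\tau''(t)<1$ pointwise. This bound is uniform on $\mathcal T\times\mathbb R$, because $K_\tau''(t)$ is continuous and tends to zero as $|t|\to\infty$, uniformly in $\tau\in\mathcal T$.

It remains to show that $\tau\bar V(\tau)\to1$ as $\tau\to\infty$. Condition on $u$. By the calculation in (S4), $2\tau I'(\tau)$ is increasing and at most one. Adding independent noise cannot decrease differential entropy, and a log-concave law has finite entropy, so $I(\tau)\ge\frac12\log\tau-C(u)$. The limit of $2\tau I'(\tau)$ is therefore one. Monotone convergence completes the proof. ∎
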